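\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathcal{X}_B}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}_{\St,\gamma}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}

\title{An Elementary Proof of the Worst-Class Error Bound\\ for Smoothed Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smoothed classifier can be accurate on average and still fail on one class. Jin, Huang, Mu and Huang bound its worst-class error by the spectral norm of an empirical confusion matrix plus a term in the weight norms. Their proof rests on a matrix PAC-Bayesian inequality, and it uses a small-noise condition that their theorem does not state. We give an elementary proof that treats one class at a time and counts short descriptions of the classifier. Under the small-noise condition, a greedy approximation of the weights and a union bound suffice. Sampling the noisy votes then gives the bound at every noise level, with the same dependence on depth, width, weight norms and number of classes.
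\end{abstract}

\section{Introduction}

Randomized smoothing makes a network certifiably robust by letting it vote on noisy copies of its input \citep{cohen2019}. Robust accuracy, however, can vary widely between classes \citep{xu2021}, so one wants guarantees for the class on which the vote does worst.

\citet[Theorem 3.1]{jin2025} give such a guarantee. They start from the confusion-matrix inequality of \citet{morvant2012}, which itself requires matrix concentration. They condition a Gaussian posterior on a stability event, compare confusion matrices twice through the Perron--Frobenius theorem, and account for the effect of the conditioning on the KL divergence. They then bound that divergence using a random-matrix tail inequality and a grid of priors. Their Lemma 3.2 also assumes that, with probability at least $1/2$, the input noise moves no output of the network by as much as $\gamma/8$, where $\gamma$ is the margin. This assumption is neither stated in the theorem nor verified later.

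In this work we replace that chain by a counting argument. The error on one class is a scalar, and its empirical counterpart is one column sum of the confusion matrix. We compare these two numbers directly, so the matrix enters only through the Cauchy--Schwarz inequality. Our contributions are the following.

\begin{itemize}
\item We prove the worst-class bound from scalar probability inequalities and a net of the sphere. The proof has no matrix concentration, Perron--Frobenius argument, KL divergence or grid of priors, and it uses none of the lemmas of \citet{jin2025}. In the regime that their argument addresses, it ends after two short lemmas.
\item We prove the bound for every noise level, as the theorem asserts. The additional step is to show that the outcome of the vote can be read from a small sample of noise vectors, each of which is cheap to account for.
\end{itemize}

\section{Preliminaries}

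We work in the setting of \citet{jin2025}. Inputs lie in $\X=\{\x\in\R^d:\|\x\|_2\le B\}$ and labels in $\Y=\{1,\dots,d_y\}$, with $d_y\ge2$. The training set $\St$ consists of $m$ independent draws from a distribution $\D$. It has $m_j$ points of class $j$, and $m_{min}=\min_j m_j$. We write $\D_j$ and $\St_j$ for the true and empirical distributions of the input in class $j$.

The base network is $f_\w(\x)=\W_n\phi(\W_{n-1}\cdots\phi(\W_1\x))$, where $\phi$ is the ReLU. Every layer has at most $h$ units. This includes the input and output layers, as it must in the random-matrix bound of \citet[Appendix B]{jin2025}. Put
\[
L=\prod_{l=1}^n\|\W_l\|_2,\qquad r_l=\frac{\|\W_l\|_F^2}{\|\W_l\|_2^2}\ge1,\qquad
\Phi(f_\w)=B^2n^2h\ln(nh)\,L^2\sum_{l=1}^n r_l .
\]
All constants hidden by $\Oc(\cdot)$ are absolute.

The \textbf{margin} of class $c$ in a score vector $g\in\R^{d_y}$ is $M_c(g)=g[c]-\max_{i\ne c}g[i]$. It is $2$-Lipschitz for the maximum norm, and $M_c+M_j\le0$ for $c\ne j$. Taking $c$ to be the best class other than $j$ shows that, for $a\ge0$,
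\begin{equation}\label{eq:rival}
M_j(g)\le a\quad\Longrightarrow\quad M_c(g)\ge-a\ \text{ for some }c\ne j .
\end{equation}

\textbf{Randomized smoothing} draws $\vv\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Let
\[
p_c(\x,a)=\pr_\vv\big(M_c(f_\w(\x+\vv))>a\big).
\]
The smoothed classifier $\tilde f_{\w,\vv}(\x)$ returns the class maximizing $p_c(\x,0)$. On a point with label $j$, its margin version $\tilde f_{\w,\vv}(\x,\gamma)$ instead scores $j$ by $p_j(\x,\gamma)$ and each $c\ne j$ by $p_c(\x,-\gamma)$. Ties are broken by a fixed order of the labels.

The \textbf{empirical margin confusion matrix} $\C$ has zero diagonal and off-diagonal entries $(\C)_{ij}=\St_j\{\x:\tilde f_{\w,\vv}(\x,\gamma)=i\}$. As in \citet{jin2025}, $\lambda_{\max}(\C)$ is its spectral norm, that is, its largest singular value.

We quote two \textbf{standard facts}. First, if $\hat a$ is the mean of $k$ independent Bernoulli variables with parameter $a>0$, then $\pr(\hat a\le a-u)\le e^{-ku^2/(2a)}$ for $u\ge0$ (Chernoff's bound). Second, the unit sphere of $\R^k$ contains a $1/4$-net with at most $9^k$ points \citep[Corollary 4.2.13]{vershynin2018}. We fix and enumerate one such net for each $k\le h$.

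\section{Worst-class error bound by compression}

This section proves the bound in two steps. We show that sets with short descriptions have similar true and empirical mass. We then describe a set that separates the points on which the smoothed classifier errs from those on which it is correct with margin.

\begin{theorem}\label{thm:main}
Let $\sigma>0$, $\delta\in(0,1)$ and $\mu=\sqrt{d_y}$. With probability at least $1-\delta$ over $\St$, all weights $\w$ and all $\gamma>0$ satisfy
\[
\max_j\pr_{(\x,y)\sim\D}\big(\tilde f_{\w,\vv}(\x)\ne j\mid y=j\big)-\mu\lambda_{\max}(\C)
\le\Oc\left(\sqrt{\frac{\mu^2d_y}{m_{min}}\left[\frac{\Phi(f_\w)}{\gamma^2}+\ln\frac2\delta\right]}\right).
\]
\end{theorem}

\emph{Remark. This is Theorem 3.1 of \citet{jin2025}, with $m_{min}-8d_y$ improved to $m_{min}$ and $\ln(nm_{min}/\delta)$ improved to $\ln(2/\delta)$. Their display also divides the logarithm by $\gamma^2$. For $\gamma\le1$ that form follows from ours. For unrestricted $\gamma$ it is a slip: their derivation puts $\gamma^{-2}$ on $\Phi$ alone, and App.~\ref{app:examples} shows that it cannot multiply the logarithm.}

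\subsection{Proof for Theorem~\ref{thm:main}}

Fix a class $j$. Call $\x\in\X$ \emph{bad} if $\tilde f_{\w,\vv}(\x)\ne j$, and \emph{good} if $\tilde f_{\w,\vv}(\x,\gamma)=j$ when $\x$ is given the label $j$. Let $\Lc_j=\D_j(\text{bad})$ and $\widehat\Lc_j=\St_j(\text{not good})$. Since $\widehat\Lc_j$ is the sum of the $d_y-1$ off-diagonal entries in column $j$ of $\C$, Cauchy--Schwarz gives
\begin{equation}\label{eq:column}
\widehat\Lc_j\le\sqrt{d_y-1}\;\lambda_{\max}(\C)\le\Big(1-\frac1{2d_y}\Big)\mu\lambda_{\max}(\C).
\end{equation}
It remains to compare $\Lc_j$ with $\widehat\Lc_j$.

\textbf{Normalization.} Moving the input within $\X$ changes each margin by at most $4BL$. Hence if $\gamma\ge4BL$, then $p_j(\x',0)\ge p_j(\x,\gamma)$ and $p_c(\x',0)\le p_c(\x,-\gamma)$ for all $\x,\x'\in\X$. One good point then rules out all bad points, so $\Lc_j\le\widehat\Lc_j$ and we are done.

Otherwise let $K=\lceil BL/\gamma\rceil\le4BL/\gamma$ and
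\[
A=K^2n^2h\ln(nh)\sum_l r_l,\qquad\text{so that}\qquad K^2nh\ln h\le A\le16\,\Phi(f_\w)/\gamma^2 .
\]
Divide the inputs and the noise by $B$, each $\W_l$ by its spectral norm, and $\gamma$ by $BL$. Then shrink $\W_n$ and $\gamma$ by a common factor until $\gamma=1/K$. By homogeneity no prediction changes, so from now on
\[
B=1,\qquad\|\W_l\|_2\le1,\qquad\|\W_l\|_F^2\le r_l,\qquad\gamma=1/K .
\]

\textbf{Codes.} A \emph{code} is a nonempty finite list of integers $s=(a_1,\dots,a_k)$, and its \emph{size} is $|s|=\sum_i\ln(2+|a_i|)$. We concatenate codes by writing the length of each in front of it, which at most triples the total size. Let $\omega=(\vv_1,\vv_2,\dots)$ be independent noise vectors, independent of $\St$. A \emph{decoder} is a measurable rule, fixed before $\St$ is drawn, that turns $j$, $s$ and $\omega$ into a set $T\subseteq\X$. It may use $\sigma$ and the architecture, but not the weights.

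\begin{lemma}\label{lem:occam}
Fix a decoder. With probability at least $1-\delta$ over $\St$, for every class $j$, every $\alpha>0$ and every measurable choice of code $s=s(\omega)$, the decoded set satisfies
\[
(1-\alpha)\,\E_\omega\D_j(T)\le\E_\omega\St_j(T)+\frac{3\,\E_\omega|s|+\ln(2d_y/\delta)}{\alpha m_j}.
\]
\end{lemma}

\textbf{Sketch of proof.} \emph{Sum Chernoff's bound over all codes with weights $e^{-3|s|}$. App.~\ref{app:occam} has the full proof.}\hfill$\square$

The next lemma encodes the network. The weights are paid for once, and each noise vector costs only a list of biases.

\begin{lemma}\label{lem:compress}
There is a code $s_0$ of size $\Oc(A)$ that includes $K$, and for each $\vv\in\R^d$ a code $s_\vv$ of size at most $nh\ln(3+\sqrt h\|\vv\|_2)$, such that $(s_0,s_\vv,\vv)$ determines a function $g_\vv$ with
\begin{equation}\label{eq:approx}
\|g_\vv(\x)-f_\w(\x+\vv)\|_2<\gamma/8\qquad\text{for all }\x\in\X .
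\end{equation}
\end{lemma}

\textbf{Sketch of proof.} \emph{Greedily subtract rank-one matrices from each $\W_l$ until the remainder has small spectral norm. Store the effect of the remainder on $\vv$ as a rounded bias. App.~\ref{app:compress} has the full proof.}\hfill$\square$

\textbf{Small noise.} These two lemmas already settle the regime treated by \citet{jin2025}. Suppose that $\max_\x\|f_\w(\x+\vv)-f_\w(\x)\|_\infty<\gamma/8$ with probability above $1/2$, and let $T=\{\x:M_j(g_{\mathbf 0}(\x))\le\gamma/2\}$. Outside $T$ we have $M_j(f_\w(\x))>\gamma/4$, so $p_j(\x,0)>1/2$ and $\x$ is not bad. Inside $T$ we have $M_j(f_\w(\x))\le3\gamma/4$, so \eqref{eq:rival} gives a $c\ne j$ with $p_c(\x,-\gamma)>1/2>p_j(\x,\gamma)$, and $\x$ is not good. Lem.~\ref{lem:occam} with $\alpha=\sqrt{(A+\ln(2d_y/\delta))/m_j}$ now yields $\Lc_j\le\widehat\Lc_j+\Oc(\alpha)$, and \eqref{eq:column} finishes the proof in this regime.

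\textbf{Arbitrary noise.} We now make no assumption on $\sigma$. The vote may then be close, but a margin in the scores still forces a gap in the vote. Put
\[
\eta=\frac1{20K\max(1,\sigma)} .
\]

\begin{lemma}\label{lem:gap}
If $\x$ is good, then $p_c(\x,-\gamma/2)\le(1-2\eta)\,p_j(\x,\gamma/2)$ for every $c\ne j$.
\end{lemma}

\textbf{Sketch of proof.} \emph{A Lipschitz function of a Gaussian vector that is often above $\gamma$ and often below $\gamma/2$ must often lie between them. App.~\ref{app:gap} has the full proof.}\hfill$\square$

Such a gap can be detected by polling finitely many noise vectors.

\begin{lemma}\label{lem:poll}
There is a code $s(\omega)$ of expected size $\Oc(d_y^2A/\ln d_y)$ that, together with $\omega$, determines functions $Z_c:\X\to\R$ for $c\ne j$ with these properties:
\begin{itemize}
\item if $\x$ is good, then $\pr_\omega(Z_c(\x)\le0)\le1/16$ for every $c\ne j$;
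\item if $\x$ is bad, then $\pr_\omega(Z_c(\x)>0)\le1/16$ for some $c\ne j$.
\end{itemize}
The construction uses a nonrandom finite number of terms of $\omega$.
\end{lemma}

\textbf{Sketch of proof.} \emph{Let $Z_c$ estimate the lead of $j$ over $c$ from a sample of votes, and apply Chebyshev's inequality. App.~\ref{app:poll} has the full proof.}\hfill$\square$

\textbf{Completing the proof.} Let $t=d_y\sqrt{(A+\ln(2/\delta))/m_j}$. We may assume $t\le1/2$, since $\Lc_j\le1$. Run Lem.~\ref{lem:poll} on $R=\lceil\log_2(d_y/t)\rceil$ consecutive disjoint blocks of $\omega$. Let $T$ be the set of $\x$ such that, for some $c\ne j$, at least half of the runs have $Z_c(\x)\le0$.

An event of probability at most $1/16$ occurs in at least half of $R$ independent runs with probability at most $2^R16^{-R/2}\le t/d_y$. So each bad point lies in $T$ with probability at least $1-t$, and each good point with probability at most $t$. The code for $T$ has expected size $\Oc(Rd_y^2A/\ln d_y)$. For $\alpha\le1$, Lem.~\ref{lem:occam} therefore gives
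\[
(1-\alpha)(\Lc_j-t)\le\widehat\Lc_j+t+\Oc\left(\frac{t^2\ln(d_y/t)}{\alpha\ln d_y}\right).
\]
Take $\alpha=\max(t,1/(2d_y))$. The function $u\mapsto u\ln(d_y/u)$ increases on $(0,1/2]$, so
\[
t\ln(d_y/t)\le\alpha\ln(d_y/\alpha)\le\alpha\ln(2d_y^2)\le3\alpha\ln d_y .
\]
Since $\alpha\le t+1/(2d_y)$, we obtain $(1-\frac1{2d_y})\Lc_j\le\widehat\Lc_j+\Oc(t)$. By \eqref{eq:column}, $\Lc_j\le\mu\lambda_{\max}(\C)+\Oc(t)$. The decoder depends on neither $\w$ nor $\gamma$, so this holds for all $j$, $\w$ and $\gamma$ on the single event of Lem.~\ref{lem:occam}. The upper bound on $A$ gives Thm.~\ref{thm:main}.\hfill$\square$

\textbf{Tightness of $\mu$.} \citet{jin2025} let $\mu$ depend on $d_y$ and bound it by $\sqrt{d_y}$. No value below $\sqrt{d_y-1}$ works for all distributions (App.~\ref{app:examples}), so our choice is essentially the smallest possible.

\section{Related work}

The closest work is \citet{jin2025}, to whom the bound is due. Their argument combines \citet{morvant2012} with the margin analysis of \citet{neyshabur2018}. The same route was taken for adversarial error by \citet{jin2025fair} and for long-tailed recognition by \citet{zhu2026}. \citet{li2026} treat the spectral norm as a bilinear form in a PAC-Bayesian bound for foundation models. \citet{jin2025vote} bound the average error of binary smoothed majority votes, again under a small-noise condition.

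\citet{arora2018} recovered the bound of \citet{neyshabur2018}, up to logarithms, by low-rank compression, and allowed the decoder a shared random string. Our small-noise argument is a class-wise version of theirs. Random short descriptions, made reliable by taking medians, appear in \citet{daniely2019}. \citet{shamir2026} uses random compression to obtain width-free bounds for unsmoothed networks.

The individual tools are classical. Lem.~\ref{lem:occam} is an Occam bound \citep{blumer1987}, averaged in the manner of \citet{mcallester1999}. The greedy step is the energy argument of \citet{frieze1999}, and the normalization and layerwise error recursion follow \citet{neyshabur2018}. Lem.~\ref{lem:gap} uses the rotation argument of Maurey and Pisier \citep{pisier1986}. Replacing a vote by a sample of voters is the idea of \citet{schapire1998}. What we add is their combination for smoothed classifiers, in particular the two encodings of noisy votes that keep $\sigma$ out of the bound.

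\section{Conclusion}

The worst-class error bound for smoothed classifiers follows from a scalar compression bound for each class and one use of Cauchy--Schwarz. The argument needs no matrix probability, and it holds at every noise level.

\section*{Impact Statement}

This paper reproves a theoretical guarantee and introduces no new model, data or training method.

\appendix

\section{Proof for Lemma~\ref{lem:occam}}\label{app:occam}

Condition on the labels, so that the points of class $j$ are $m_j$ independent draws from $\D_j$. For fixed $(j,s,\omega)$, put $a=\D_j(T)$, $\hat a=\St_j(T)$ and $\xi=m_j(a-\hat a)_+^2/(4a)$, with $\xi=0$ if $a=0$. Chernoff's bound gives $\pr_\St(\xi>z)\le e^{-2z}$ for $z\ge0$, so $\E_\St e^\xi\le2$.

Since $\sum_{i\in\mathbb Z}(2+|i|)^{-3}<1/2$, summing over the length of the list gives $\sum_se^{-3|s|}\le1$. By Markov's inequality, with probability at least $1-\delta$,
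\[
\sum_j\E_\omega\sum_se^{\xi(j,s,\omega)-3|s|}\le2d_y/\delta .
\]
Keep one $j$ and the term $s=s(\omega)$. Jensen's inequality gives $\E_\omega\xi\le3\,\E_\omega|s|+\ln(2d_y/\delta)$. Finally, average the inequality $a-\hat a\le2\sqrt{a\xi/m_j}\le\alpha a+\xi/(\alpha m_j)$ over $\omega$.\hfill$\square$

\section{Proof for Lemma~\ref{lem:compress}}\label{app:compress}

Let $\epsilon=\gamma/(30n)$, and start with $\U=\W_l$. While $\|\U\|_2>\epsilon$, choose net points $\mathbf a,\mathbf a'$ within $1/4$ of a top pair of singular vectors of $\U$. Then $\mathbf a^\top\U\mathbf a'\ge\|\U\|_2/2>\epsilon/2$, so
\[
\big\|\U-\tfrac\epsilon2\mathbf a\mathbf a'^\top\big\|_F^2=\|\U\|_F^2-\epsilon\,\mathbf a^\top\U\mathbf a'+\tfrac{\epsilon^2}4\le\|\U\|_F^2-\tfrac{\epsilon^2}4 .
\]
Subtract $\frac\epsilon2\mathbf a\mathbf a'^\top$ from $\U$ and repeat. After at most $4r_l/\epsilon^2$ steps we have $\W_l=\widehat\W_l+\U_l$, where $\widehat\W_l$ is the sum of the subtracted terms and $\|\U_l\|_2\le\epsilon$. The code $s_0$ lists $K$ and, for each layer, the number of steps and the indices of the net points. Each index has size $\Oc(h)$, so $|s_0|=\Oc(K^2n^2h\sum_lr_l)=\Oc(A)$.

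Let $z_l(\cdot)$ be the output of layer $l$ of $f_\w$, with $z_0$ the identity. Each $z_l$ is $1$-Lipschitz and vanishes at $\mathbf 0$. Round the coordinates of $\U_lz_{l-1}(\vv)$ to the nearest multiples of $\epsilon/\sqrt h$, and call the result $\mathbf b_l$. The rounding error has norm at most $\epsilon/2$. The code $s_\vv$ lists the integer multipliers. There are at most $nh$ of them, each of absolute value at most $\sqrt h\|\vv\|_2+1$, which gives the stated size.

Define $\hat z_0=\x+\vv$ and $\hat z_l=\phi(\widehat\W_l\hat z_{l-1}+\mathbf b_l)$, omitting $\phi$ for $l=n$, and let $g_\vv(\x)=\hat z_n$. The pre-activations of the two networks at layer $l$ differ by
\[
\widehat\W_l\big(\hat z_{l-1}-z_{l-1}(\x+\vv)\big)-\U_l\big(z_{l-1}(\x+\vv)-z_{l-1}(\vv)\big)+\big(\mathbf b_l-\U_lz_{l-1}(\vv)\big).
\]
Thus $e_l=\|\hat z_l-z_l(\x+\vv)\|_2$ satisfies $e_0=0$ and $e_l\le(1+\epsilon)e_{l-1}+3\epsilon/2$. Hence $e_n\le\frac32((1+\epsilon)^n-1)\le3n\epsilon<\gamma/8$.\hfill$\square$

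\section{Proof for Lemma~\ref{lem:gap}}\label{app:gap}

Write $p=p_j(\x,\gamma)$ and $p'=p_j(\x,\gamma/2)$. Because $M_c+M_j\le0$, we have $p_c(\x,-\gamma/2)\le1-p'$. If $p'>2/3$, this is at most $p'/2$ and we are done. Assume $p'\le2/3$.

Let $F(\vv)$ be $M_j(f_\w(\x+\vv))$ clipped to $[\gamma/2,\gamma]$. Almost everywhere, its gradient has norm at most $2$ and vanishes unless $\gamma/2<F<\gamma$. So $\E\|\nabla F\|_2\le2(p'-p)$. Take an independent copy $\vv'$ of $\vv$ and set $\vv_\theta=\vv\sin\theta+\vv'\cos\theta$. For each $\theta$, the vector $\vv_\theta$ and its derivative $\dot\vv_\theta$ are independent copies of $\vv$. Therefore
\[
\gamma p(1-p')\le\E|F(\vv)-F(\vv')|\le\int_0^{\pi/2}\E\big|\langle\nabla F(\vv_\theta),\dot\vv_\theta\rangle\big|\,d\theta
=\sqrt{\tfrac\pi2}\,\sigma\,\E\|\nabla F\|_2\le3\sigma(p'-p).
\]
The first inequality holds because $F=\gamma$ with probability at least $p$ and $F=\gamma/2$ with probability $1-p'$.

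It follows that $p\le9K\sigma(p'-p)$, so $p'\le(1+9K\sigma)(p'-p)\le(p'-p)/(2\eta)$. That is, $p\le(1-2\eta)p'$. Since $\x$ is good, $p_c(\x,-\gamma/2)\le p_c(\x,-\gamma)\le p$.\hfill$\square$

\section{Proof for Lemma~\ref{lem:poll}}\label{app:poll}

Given any measurable family $g_\vv$ satisfying \eqref{eq:approx}, define votes and leads, for $c\ne j$, by
\[
V_j=\mathbf 1[M_j(g_\vv(\x))>\gamma/4],\qquad V_c=\mathbf 1[M_c(g_\vv(\x))\ge-\gamma/4],\qquad Y_c(\x,\vv)=(1-\eta)V_j-V_c .
\]
By \eqref{eq:rival} some class always gets a vote, so $q=\max_{i\in\Y}\E_\vv V_i\ge1/d_y$. Also $|Y_c|\le1$ and $\E Y_c^2\le2q$. The margins of $g_\vv(\x)$ and $f_\w(\x+\vv)$ differ by less than $\gamma/4$, so
\[
p_j(\x,\gamma/2)\le\E V_j\le p_j(\x,0),\qquad p_c(\x,0)\le\E V_c\le p_c(\x,-\gamma/2).
\]
If $\x$ is good, Lem.~\ref{lem:gap} gives $\E V_c\le(1-2\eta)\E V_j$ for all $c\ne j$, and so $q=\E V_j$. If $\x$ is bad, then $q$ is attained at some $c\ne j$. Hence
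\begin{equation}\label{eq:lead}
\x\text{ good}\ \Rightarrow\ \E Y_c\ge\eta q\ \text{ for all }c\ne j,\qquad
\x\text{ bad}\ \Rightarrow\ \E Y_c\le-\eta q\ \text{ for some }c\ne j .
\end{equation}

\textbf{Case $\sigma\le1$.} Take $g_\vv$ from Lem.~\ref{lem:compress}, and let
\[
Z_c(\x)=\frac1N\sum_{i=1}^NY_c(\x,\vv_i),\qquad N=\frac{32d_y}{\eta^2}=\Oc(d_yK^2).
\]
By Chebyshev's inequality, $Z_c(\x)$ deviates from its mean by $\eta q$ or more with probability at most $2q/(N\eta^2q^2)\le1/16$. With \eqref{eq:lead}, this gives both properties. The code is $(s_0,s_{\vv_1},\dots,s_{\vv_N})$. Since $\E\|\vv\|_2\le\sqrt h$, Jensen's inequality bounds its expected size by $\Oc(A+Nnh\ln(3+h))=\Oc(d_yA)$. This suffices because $\ln d_y\le d_y$.

\textbf{Case $\sigma>1$.} The noise now exceeds the radius of the input ball, so votes taken around the origin serve every input. Take $g_\vv(\x)=f_\w(\x+\vv)$. The Gaussian density ratio $\rho_\x(\vv)=\exp\big((\langle\x,\vv\rangle-\|\x\|_2^2/2)/\sigma^2\big)$ has mean $1$ and variance $e^{\|\x\|_2^2/\sigma^2}-1\le2/\sigma^2$. Changing variables,
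\[
\E Y_c(\x,\vv)=\tau_c+\E\big[Y_c(\mathbf 0,\vv)(\rho_\x(\vv)-1)\big],\qquad\tau_c=\E Y_c(\mathbf 0,\vv),
\]
and the second term has absolute value at most $2/\sigma$.

Let $u=\eta/d_y\le1/\sigma$. Clipping $\tau_c$ to $[-3/\sigma,3/\sigma]$ preserves whether this sum is at least $u$, and whether it is at most $-u$. Round the clipped value to the nearest multiple $\hat\tau_c$ of $u$, and let
\[
Z_c(\x)=\hat\tau_c+\frac1N\sum_{i=1}^NY_c(\mathbf 0,\vv_i)(\rho_\x(\vv_i)-1),\qquad N=\frac{128}{\sigma^2u^2}=\Oc(d_y^2K^2).
\]
In the two situations of \eqref{eq:lead}, the mean of $Z_c(\x)$ is at least $u/2$ or at most $-u/2$, respectively. Its variance is at most $2/(N\sigma^2)=(u/2)^2/16$, so Chebyshev's inequality gives both properties.

The code lists $K$, the integers $\hat\tau_c/u$, each of absolute value at most $60Kd_y$, and the $Nd_y$ votes at the origin. Its size is $\Oc(d_y^3K^2)$. This suffices because $K^2d_y\ln d_y\le K^2h\ln h\le A$.\hfill$\square$

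\section{Two examples}\label{app:examples}

These examples concern the form of the statement and are not used in its proof. In both, $n=B=1$, $d=h=d_y$, $f_\w(\x)=a\x$ and $\gamma=a/2$ for some $a>0$. The labels are equally likely, and each class $c\ge2$ is concentrated on the basis vector $\mathbf e_c$. For small $\sigma$, independent of $a$, both smoothed classifiers return $c$ at $\mathbf e_c$ for every $c\in\Y$, whatever the label.

\textbf{The constant $\mu$.} Let $a=1$ and let class $1$ be uniform on $\mathbf e_2,\dots,\mathbf e_{d_y}$. Its error is $1$. As $m\to\infty$, the remainder vanishes and $\lambda_{\max}(\C)\to(d_y-1)^{-1/2}$. So $\mu\ge\sqrt{d_y-1}$ is necessary.

\textbf{The confidence term.} Let $d_y=2$ and let class $1$ be uniform on $\mathbf e_1,\mathbf e_2$. Its error is $1/2$. For even $m$, with probability at least $8^{-m/2}$, the sample is balanced and every point of class $1$ equals $\mathbf e_1$. In that case $\C=0$. Take $\delta=4^{-m}<8^{-m/2}$. The ratio $\Phi(f_\w)/\gamma^2$ does not depend on $a$. If the logarithm were also divided by $\gamma^2$, letting $a\to\infty$ would give $1/2\le\Oc(m^{-1/2})$, which fails for large $m$.

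\end{document}
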